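\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\bit}[1]{\textit{\textbf{#1}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{On the Lifetime of Epidemics under Directed Mobility on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ individuals who travel independently on a network according to an irreducible, not necessarily reversible, Markov chain and take part in an SIS epidemic with positive node-dependent rates. We show that the exponent of the extinction time, as $N\to\infty$, is governed by a minimum cut problem for the trajectory of a single traveler. With the largest infection rate normalized to one, the exponent lies between $\eps^2\Gamma(\eps)/350$ and $2\log(e+R)\,\Gamma(0)$ for every $\eps\in(0,1]$. Here $\Gamma(\eps)$ is the value of the minimum cut when all recovery rates are raised by $\eps$, and $R$ is the largest local reproduction number. The constants do not depend on the network, its size or the speed of travel. We give conditions under which the cut problem reduces to linear programming. On one-way rings with uniformly controlled rates and no self-sustaining node, we find the exponent up to a polynomial factor. In particular, there are rings of $n$ nodes on which the deterministic model predicts a stable prevalence above $17\%$, although the epidemic ends in time $O(n)$ with high probability when $1\ll N\ll 2^{n/4}$.
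\end{abstract}

\section{INTRODUCTION}

An infection that confers no immunity eventually disappears from any finite population. An endemic equilibrium of a deterministic model therefore describes a temporary state, and its relevance depends on how long that state lasts. For $N$ individuals this time is typically of order $e^{N\Lambda}$. The \emph{lifetime exponent} $\Lambda$ sets the scale $1/\Lambda$ of the population needed for endemicity.

When individuals travel between regions, the deterministic picture is well understood. Abhishek and Srivastava~\cite{AS} couple SIS (Susceptible-Infected-Susceptible) dynamics with a Continuous Time Markov Chain (CTMC) on an arbitrary strongly connected digraph; see~\cite{ABLN} for an earlier patch model. They prove that one eigenvalue decides between a disease-free and an endemic equilibrium, and they compare the continuum limit with a finite population by simulation. We ask how long the finite population stays endemic, and which features of the mobility network decide this.

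For a single well-mixed region with reproduction number $R>1$, the exponent is $\log R+1/R-1$~\cite{AD}. Clancy~\cite{Clancy} obtains formulas for groups that differ in infectivity or in susceptibility, but not in both. Metapopulations have been analyzed in the limits of slow and fast migration~\cite{KMKS}, and spatial populations near their threshold~\cite{MS}. Outside such special cases, the exponent is found by numerically solving a nonlinear Hamiltonian boundary value problem, which is delicate in high dimension~\cite{CS}. For individuals fixed at the vertices of an undirected graph, spectral and isoperimetric conditions for short and long survival are given in~\cite{GMT}. Geyrhofer and Hallatschek~\cite{GH} show, by simulation and in a solvable model, that drift strongly shortens the time for which a finite population holds a favorable site. We know of no two-sided estimate of the exponent that is uniform over directed mobility networks.

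In this paper, we obtain such an estimate from a first-moment quantity. An epidemic ends when every chain of transmission is interrupted. This can happen because no traveler is present at some place and time, or because the chains that follow certain routes all fail. We charge each of these events the expected number of travelers or chains involved, and minimize the total charge. The idea that the best first-moment obstruction may be nearly sharp comes from Lyons's cutset criterion for percolation on trees~\cite{Lyons} and from fractional expectation thresholds~\cite{Talagrand,FKNP}. We do not use those results, which concern thresholds rather than exponents.

This paper makes three contributions. First, we bound the lifetime exponent above and below by the minimum cut, for every irreducible mobility and all positive rates. The lower bound involves an arbitrarily small shift $\eps$ of the recovery rates and a factor $\eps^2$. The upper bound involves the logarithm of the largest local reproduction number. None of these can be removed. Second, we reduce the minimum cut to a linear covering problem when its value is small or the mobility mixes quickly. We bracket that problem, up to a shift of the rates and a polynomial and a logarithmic factor, by finite linear programs. Third, we evaluate the exponent on a class of one-way rings up to a polynomial factor. It can be exponentially small in the number of nodes while the growth rate and prevalence in~\cite{AS} stay bounded away from zero.

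Section~\ref{sec:model} describes the stochastic model and defines cuts. Section~\ref{sec:analysis} contains the main theorem and its consequences. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusions} concludes. The Appendix contains the estimates used to evaluate cuts.

\medskip\noindent
\textit{Mathematical notation:} Inequalities and minima of vectors are entrywise, and $y\gg0$ means that all entries are positive. We write $|y|=\sum_i|y_i|$, $y_{\min}=\min_iy_i$ and $a_+=\max\{a,0\}$. The largest real part of an eigenvalue of a matrix $M$ is $\mu(M)$. A ratio $0/0$ is read as $0$.

\section{Stochastic SIS Model under Markovian Mobility}\label{sec:model}

There are $N$ individuals, each moving independently on $\{1,\dots,n\}$ with generator $Q=(q_{ij})$. An infected individual at node $i$ recovers at rate $\delta_i$. At rate $\beta_i$ it contacts a uniformly chosen individual at that node, possibly itself, and that individual becomes infected.

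\begin{assumption}\label{ass}
The matrix $Q$ is irreducible and all $\beta_i,\delta_i$ are positive. The unit of time is chosen so that $\max_i\beta_i=1$.
\end{assumption}

Let $v$ be the stationary distribution of $Q$, and put
\[
r_i=\beta_i-\delta_i,\qquad R=\max_i\beta_i/\delta_i,\qquad A=Q^\top+\operatorname{diag}(r).
\]
Initially everybody is infected and the positions are independent with law $v$. Let $\tau_N$ be the extinction time, and define
\[
\Lambda^-=\liminf_{N\to\infty}\frac1N\log\EE\tau_N,\qquad
\Lambda^+=\limsup_{N\to\infty}\frac1N\log\EE\tau_N .
\]

Let $Nx_i$ and $Ny_i$ be the numbers of individuals and of infected individuals at node $i$. The pair $(x,y)$ lies in the compact set $\Delta=\{0\le y\le x,\ |x|=1\}$. As $N\to\infty$, it converges on bounded time intervals~\cite[Chapter~11]{EK} to the solution of
\begin{equation}\label{eq:ode}
\dot x=Q^\top x,\qquad \dot y_i=(Ay)_i-\beta_iy_i^2/x_i .
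\end{equation}
In the variables $p_i=y_i/x_i$ this is the model of~\cite{AS}, whose matrix $B-D-L^*$ is similar to $A$. By~\cite[Theorem~1]{AS}, if $\mu(A)>0$, then every solution with $y(0)\neq0$ converges to an endemic equilibrium $(v,y^*)$ with $y^*\gg0$.

Let $X$ be the trajectory of one stationary traveler, and set
\[
W^\lambda_{s,t}=\exp\int_s^t(r_{X_u}-\lambda)\,du .
\]
The parameter $\lambda$ acts as a uniform increase of the recovery rates.

\begin{definition}[\bit{Cuts}]
A \emph{cut} consists of an integer horizon $T\ge1$ and two further ingredients:
\begin{enumerate}
\item a \emph{closure} $\mc C=\bigcup_i\{i\}\times C_i$, where each $C_i$ is relatively open in $[0,T]$. We say that $X$ \emph{meets} $\mc C$ if $(X_t,t)\in\mc C$ for some $t$, and that it \emph{avoids} $\mc C$ otherwise;
\item bounded measurable \emph{weights} $g_{s,t}\ge0$, for integers $0\le s\le t\le T$, where $g_{s,t}$ depends only on the trajectory during $[s,t]$.
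\end{enumerate}
We require that $\sum_{s\le t}g_{s,t}(X)\ge1$ almost surely on the event that $X$ avoids $\mc C$. The \emph{price} of the cut at $\lambda$ is $\pi+G_\lambda$, where
\[
\pi=\PP(X\text{ meets }\mc C),\qquad G_\lambda=\sum_{s\le t}\EE\big[g_{s,t}(X)\,W^\lambda_{s,t}\big].
\]
Let $\Gamma(\lambda)$ be the infimum of the price over all cuts, and $\Gamma_0(\lambda)$ the infimum over cuts with $\mc C=\emptyset$.
\end{definition}

Both functions are non-increasing, and the trivial cut $g_{0,0}=1$ gives $\Gamma\le\Gamma_0\le1$. They depend only on $Q$ and $r$. If $\lambda>\mu(A)$, then the cut $g_{0,T}=1$ with $T\to\infty$ shows that $\Gamma_0(\lambda)=0$.

To interpret the price, we use Harris's graphical construction~\cite{Harris}. Given all trajectories, each individual carries Poisson recovery marks and contact marks, with rates $\delta_i$ and $\beta_i$ while it is at node $i$. Each contact mark has a uniformly chosen target at the same node. A \emph{chain} on $[s,t]$ starts from any individual at time $s$ and follows individuals forward in time. It never crosses a recovery mark, and it may pass to the target at a contact mark. Chains using different marks are counted separately. The \emph{trace} of a chain is its trajectory on the nodes. An individual is infected exactly when a chain reaches it from an initially infected individual.

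\begin{proposition}[\bit{Counting chains}]\label{prop:count}
Let $\mc C$ be a closure with $\pi<1$, and let $\EE'$ denote expectation given that all $N$ individuals avoid $\mc C$. For $0\le s\le t\le T$ and measurable $g\ge0$,
\begin{equation}\label{eq:count}
\EE'\sum_{\text{chains on }[s,t]}g(\text{trace})
=N\,\EE\big[g(X_{[s,t]})W^0_{s,t}\,\big|\,X\text{ avoids }\mc C\big].
\end{equation}
\end{proposition}

\begin{proof}
After conditioning, the trajectories are still independent and identically distributed. Each is a time-inhomogeneous Markov process, because at any time avoidance is the intersection of an event about the past and an event about the future.

Fix $s<u_1<\dots<u_k<t$. Follow a given individual, and at each $u_l$ switch to a uniformly chosen individual at the current node. Given the history of the system, all individuals at one node have the same future law. Hence the resulting trace has the law of one conditioned trajectory. By the Mecke formula for Poisson processes, the chains from the given individual that use exactly $k$ contact marks contribute
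\[
\int_{s<u_1<\dots<u_k<t}\EE\Big[g(X_{[s,t]})\,e^{-\int_s^t\delta_{X_u}du}\prod_{l=1}^k\beta_{X_{u_l}}\,\Big|\,X\text{ avoids }\mc C\Big]du_1\cdots du_k .
\]
Summing over $k$ and over the starting individual gives~\eqref{eq:count}.
\end{proof}

\section{Analysis of the Lifetime under Markovian Mobility}\label{sec:analysis}

\begin{theorem}[\bit{Lifetime and minimum cuts}]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item For every cut with $\pi<1$, every $N$ and every $t\ge0$,
\[
\PP(\tau_N\le T+t)\ge\big(1-Ne^{-\delta_{\min}t}\big)\,(1-\pi)^N\,(1+R)^{-NG_0/(1-\pi)} .
\]
\item $\Lambda^+\le2\log(e+R)\,\Gamma(0)$.
\item For every $\eps\in(0,1]$, we have $\PP\big(\tau_N\ge e^{N\eps^2\Gamma(\eps)/350}\big)\to1$ as $N\to\infty$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:main}
\frac1{350}\sup_{0<\eps\le1}\eps^2\,\Gamma(\eps)\ \le\ \Lambda^-\ \le\ \Lambda^+\ \le\ 2\log(e+R)\,\Gamma(0).
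\end{equation}
\end{theorem}

\begin{proof}
\textbf{From a cut to extinction:}
Condition on the event, of probability $(1-\pi)^N$, that everybody avoids $\mc C$. We adapt the usual rounding of a fractional cut at a random threshold.

At each integer time $k\le T$, we assign a distinguished chain on $[0,k]$ to every individual $b$ reached by such a chain. The \emph{label} $\ell(b,k)$ is the sum of the $g_{s,u}$ over $s\le u\le k$, evaluated on the trace of that chain. At time $0$ the chain is trivial, and we put $\ell^-(b,0)=0$. At time $k+1$, consider the labeled individuals at time $k$ that are joined to $b$ by a chain on $[k,k+1]$. Choose one of least label, call this label $\ell^-(b,k+1)$, and concatenate the two chains. All ties are broken by a fixed rule.

For $\alpha\in[0,1)$, let $M_\alpha$ count the pairs $(b,k)$ with $\ell^-(b,k)\le\alpha<\ell(b,k)$. The difference $\ell(b,k)-\ell^-(b,k)$ equals $\sum_{s\le k}g_{s,k}$ on the distinguished chain of $b$, and chains ending at different individuals are different. So Proposition~\ref{prop:count} gives
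\[
\int_0^1\EE'M_\alpha\,d\alpha\le\sum_{s\le k}\EE'\sum_{\text{chains on }[s,k]}g_{s,k}(\text{trace})\le\frac{NG_0}{1-\pi}.
\]
Fix $\alpha$ with $\EE'M_\alpha\le NG_0/(1-\pi)$.

Call an individual \emph{active} at a time in $[k,k+1)$ if a chain reaches it from an individual whose label at time $k$ is at most $\alpha$. Between integer times the active set evolves as an SIS epidemic. At integer times, including time $0$, it loses the individuals counted by $M_\alpha$. We call these losses \emph{demotions}. Apply~\eqref{eq:count} on $[0,T]$ to the indicator of $\sum g_{s,u}<1$. It shows that all labels at time $T$ are almost surely at least $1$. Hence nobody is active from time $T$ on.

We now realize the epidemic as follows. Active individuals use the marks of the graphical construction. Infected individuals that are not active, called \emph{passive}, use fresh marks with the same rates. Since activity is determined by the past, this process has the law of the conditioned epidemic.

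Attach an independent uniform variable $V_m$ on $[0,1]$ to the $m$-th demotion. The first fresh mark of the demoted individual arrives at rate $\beta_i+\delta_i$, where $i$ is its current node. It is a recovery if and only if $V_m\le\delta_i/(\beta_i+\delta_i)$, and it is discarded if the individual becomes active again before it arrives. If $V_m\le1/(1+R)$ for all $m\le M_\alpha$, then no passive individual ever makes a contact. The $V_m$ are independent of $M_\alpha$, so by Jensen's inequality this event has probability
\[
\EE'(1+R)^{-M_\alpha}\ge(1+R)^{-NG_0/(1-\pi)} .
\]
On this event, each individual still infected at time $T$ recovers at its next mark, which arrives at rate at least $\delta_{\min}$. A union bound proves~(i).

For (ii), choose $t_N=O(\log N)$ with $(e^{t_NQ})_{ij}\ge(1-\frac1{2N})v_j$ for all $i,j$. From any state, the law of the positions after time $t_N$ is at least $\frac12v^{\otimes N}$. The graphical construction is monotone in the infected set. By (i), each successive period of length $t_N+T+\delta_{\min}^{-1}\log(2N)$ therefore ends the epidemic with conditional probability at least $\frac14(1-\pi)^N(1+R)^{-NG_0/(1-\pi)}$. Thus
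\[
\Lambda^+\le-\log(1-\pi)+\frac{G_0\log(1+R)}{1-\pi}.
\]
For $\pi\le1/2$ the right side is at most $2\log(e+R)(\pi+G_0)$. This proves (ii) when $\Gamma(0)<1/2$. Otherwise, the trivial cut gives $\Lambda^+\le\log(1+R)\le2\log(e+R)\Gamma(0)$.

\medskip\noindent
\textbf{From extinction to a cut:}
The Hamiltonian of the process $(x,y)$ is
\begin{align*}
H(x,y;\xi,\theta)={}&\sum_{i\ne j}q_{ij}\Big[(x_i-y_i)(e^{\xi_j-\xi_i}-1)+y_i(e^{\xi_j-\xi_i+\theta_j-\theta_i}-1)\Big]\\
&+\sum_i\Big[\beta_iy_i(1-y_i/x_i)(e^{\theta_i}-1)+\delta_iy_i(e^{-\theta_i}-1)\Big].
\end{align*}
A \emph{path} is an absolutely continuous curve in $\Delta$. Its \emph{action} is $J=\int\mc L\,dt$, where
\begin{equation}\label{eq:L}
\mc L=\sup_{\xi,\theta}\big\{\xi^\top\dot x+\theta^\top\dot y-H(x,y;\xi,\theta)\big\}\ge0 .
\end{equation}
All other curves have infinite action. The action vanishes exactly on solutions of~\eqref{eq:ode}. With a path we associate the closure
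\begin{equation}\label{eq:C}
\mc C=\{(i,t):x_i(t)<v_i/2\}.
\end{equation}
Fix $\eps\in(0,1]$ and put $\eta=\eps/12$, so that $2e\eta<\eps/2$. The next three lemmas turn a path to extinction into a cut whose price is controlled by the action.

\begin{lemma}\label{lem:closure}
If a path on $[0,T]$, with $T$ an integer, has $x(0)\ge\frac78v$, then $\PP(X\text{ meets }\mc C)\le20J$.
\end{lemma}

\begin{proof}
If $X$ meets $\mc C$, it does so at a rational time. It therefore suffices to bound the probability $\pi'$ of meeting a finite set $\mc C'\subset\mc C$. Put
\[
\varphi_i(t)=\PP(X\text{ meets }\mc C'\text{ during }[t,T]\mid X_t=i),\qquad \xi_i=\log(1-\varphi_i/4),
\]
with $\varphi(T+)=0$. Away from the times occurring in $\mc C'$ we have $\dot\varphi=-Q\varphi$. There $\dot\xi^\top x=-H(x,y;\xi,0)$, and so $\frac d{dt}(\xi^\top x)\le\mc L$.

At $(i,t)\in\mc C'$, the value $\varphi_i$ falls from $1$ to $1-f_i(t)$, where $f_i(t)$ is the probability of no later visit to $\mc C'$. Hence $\xi_i$ rises by at most $f_i(t)/3$. Decomposing by the last visit gives $\sum_{(i,t)\in\mc C'}v_if_i(t)=\pi'$. Since $x_i<v_i/2$ on $\mc C'$, the jumps of $\xi^\top x$ total at most $\pi'/6$. Therefore
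\[
\tfrac7{32}\pi'\le-\xi(0)^\top x(0)\le J+\pi'/6,
\]
and $\pi'\le\frac{96}5J$.
\end{proof}

For integers $k$, define
\[
K_k(i,j)=\EE\big[W^0_{k,k+1};\ X\text{ avoids }\mc C\text{ during }[k,k+1],\ X_{k+1}=j\ \big|\ X_k=i\big].
\]

\begin{lemma}\label{lem:step}
Let a path on $[k,k+1]$ have action $J_k$, and suppose that
\[
0\le m_j\le e^{-2e\eta}\sum_i\min\{y_i(k),\eta v_i\}K_k(i,j)\quad\text{for all }j.
\]
Then $\sum_j(m_j-y_j(k+1))_+^2/m_j\le18J_k$.
\end{lemma}

\begin{proof}
We may assume $y(k)\ne0$. Let $b_i(t)=0$ on $\mc C$ and $b_i(t)=(1-2e\eta)\beta_i$ elsewhere. Solve
\[
\dot z=\big(Q^\top+\operatorname{diag}(b-\delta)\big)z,\qquad z(k)=\min\{y(k),\eta v\}.
\]
Then $0\ll z(t)\le e\eta v$ on $(k,k+1]$, and the Feynman--Kac formula gives $z(k+1)\ge m$. By~\eqref{eq:C},
\begin{equation}\label{eq:birth}
\beta_i(1-y_i/x_i)\ge b_i\quad\text{whenever }y_i<z_i .
\end{equation}

Put $u_i=y_i/z_i$, $d_i=(1-u_i)_+$ and $F(u)=\frac12(1-u)_+^2$. Consider
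\[
\Psi=\tfrac12\sum_iz_iF(u_i)=\tfrac14\sum_iz_id_i^2 .
\]
It tends to $0$ as $t\downarrow k$. Its partial derivatives are $\theta_i:=\partial\Psi/\partial y_i=-d_i/2$ and $\partial\Psi/\partial z_i=u_id_i/2+d_i^2/4$. By~\eqref{eq:L},
\[
\dot\Psi\le\mc L+H(x,y;0,\theta)+\nabla_z\Psi^\top\dot z .
\]
We split the last two terms by the type of transition, and use $e^a-1-a\le a^2$ for $|a|\le1$.

Travel from $i$ to $j$ contributes
\[
q_{ij}z_i\big[u_i(e^a-1-a)-\tfrac12D_{ij}\big],
\]
where $a=(d_i-d_j)/2$ and $D_{ij}=F(u_i)-F(u_j)-F'(u_j)(u_i-u_j)$. If $u_i\le1$, then $D_{ij}=\frac12(d_i-d_j)^2$. If $u_i>1$, then $D_{ij}=\frac12d_j^2+d_j(u_i-1)\ge\frac12u_id_j^2$. In both cases $D_{ij}\ge2u_ia^2$. The contribution is thus non-positive, however large $q_{ij}$ is.

The terms at node $i$ vanish unless $u_i<1$. In that case recovery contributes
\[
\delta_iz_i\big[u_i(e^{d_i/2}-1-d_i/2)-d_i^2/4\big]\le0 .
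\]
By~\eqref{eq:birth}, infection contributes at most
\[
b_iz_i\big[u_i(e^{-d_i/2}-1+d_i/2)+d_i^2/4\big]\le\tfrac38z_id_i^2 .
\]
Hence $\dot\Psi\le\mc L+\frac32\Psi$, and $4\Psi(k+1)\le4e^{3/2}J_k\le18J_k$. The lemma follows because $(m-y)_+^2/m$ is non-decreasing in $m$.
\end{proof}

\begin{lemma}\label{lem:cut}
Suppose $\mu(A)>0$. There is a closed neighborhood $\mc U$ of $(v,y^*)$ in $\Delta$ such that every path from $\mc U$, with action $J$ and final infected vector $y^{\rm end}$, satisfies
\[
\Gamma(\eps)\le\frac{344}{\eps^2}\,J+\frac{90}{\eps}\,|y^{\rm end}| .
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:step}, applied to the constant path at $(v,y^*)$, gives $y^*\ge e^{-2e\eta}e^A\min\{y^*,\eta v\}$. Since $2e\eta<\eps/2$, we can choose $\mc U$ on which
\begin{equation}\label{eq:U}
x\ge\tfrac78v,\qquad y\gg0,\qquad y\ge e^{-\eps/2}e^A\min\{y,\eta v\}.
\end{equation}

Translate the given path so that it starts at an integer time $T_0$, large enough that its initial vector satisfies $e^{\eps T_0/2}y\ge\eta v$. Continue it by~\eqref{eq:ode} to the next integer time and then for one further unit. Call the final time $T$. The action is unchanged and $|y(T-1)|\le e|y^{\rm end}|$. Put $y(k)=y(T_0)$ for integers $0\le k<T_0$. The closure~\eqref{eq:C} contains only times in $(T_0,T]$, and Lemma~\ref{lem:closure} gives $\pi\le20J$.

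For $1\le k\le T$, define
\[
m_j(k)=e^{-\eps/2}\sum_i\min\{y_i(k-1),\eta v_i\}K_{k-1}(i,j),\qquad
\kappa_j(k)=\frac{(m_j(k)-y_j(k))_+}{m_j(k)} .
\]
By~\eqref{eq:U}, $\kappa(k)=0$ for $k\le T_0$. Lemma~\ref{lem:step} and the bound $\sum_jK_k(i,j)\le e$ give
\begin{equation}\label{eq:deficit}
\sum_{k,j}m_j(k)\kappa_j(k)^2\le18J,\qquad |m(T)|\le e^2|y^{\rm end}| .
\end{equation}

We next run a scalar population along the trajectory $X$. Call an integer $k<T$ a \emph{renewal} if $k=0$ or $y_{X_k}(k)\ge\eta v_{X_k}$. Write $\kappa_k=\kappa_{X_k}(k)$ and $\rho=e^{\eps/2}$, and set
\[
U_{k+1}=\begin{cases}
\rho\min\{y_{X_k}(k)/v_{X_k},\,\eta\},&\text{if $k$ is a renewal},\\
\rho\,(1-\kappa_k)\,U_k,&\text{otherwise}.
\end{cases}
\]
For $s<t$, let $Z_{s,t}=U_t$ if $s$ is the last renewal strictly before $t$ and $X$ avoids $\mc C$ during $[s,t]$. In all other cases let $Z_{s,t}=0$. Then $Z_{s,t}$ depends only on $X_{[s,t]}$. We claim that
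\begin{equation}\label{eq:mass}
\sum_{s<t}\EE\big[Z_{s,t}W^\eps_{s,t};\ X_t=j\big]\le m_j(t).
\end{equation}
To prove this at time $t+1$, split according to $X_t=i$ and use the Markov property. If $t$ is then a renewal, only $s=t$ contributes, and the contribution is
\[
e^{-\eps/2}\min\{y_i(t),\eta v_i\}K_t(i,j).
\]
Otherwise, by induction, the contribution is at most $e^{-\eps/2}(1-\kappa_i(t))m_i(t)K_t(i,j)$. In this case $(1-\kappa_i(t))m_i(t)\le y_i(t)=\min\{y_i(t),\eta v_i\}$. Summing over $i$ proves~\eqref{eq:mass}.

Define the weights
\[
g_{s,t}=\frac{3}{2\eps\eta}\,\kappa_t^2Z_{s,t}\quad(t<T),\qquad g_{s,T}=\frac1\eta Z_{s,T}.
\]
We check that, with $\mc C$, they form a cut. Some $U_k$ is at least $\eta$. Indeed, a renewal at $t\ge1$ gives $U_{t+1}\ge\eta$, and if there is no renewal in $[1,T_0]$, then $U_{T_0+1}\ge\eta$ by the choice of $T_0$. Let $k\le T$ be the last index with $U_k\ge\eta$. No $t\in[k,T-1]$ is a renewal, so for these $t$
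\[
U_t-U_{t+1}=U_t\big(\rho\kappa_t-(\rho-1)\big)\le\frac{\rho^2}{4(\rho-1)}\kappa_t^2U_t\le\frac3{2\eps}\kappa_t^2U_t .
\]
Summation gives $\eta\le U_T+\frac3{2\eps}\sum_{1\le t<T}\kappa_t^2U_t$. When $X$ avoids $\mc C$, this says exactly that $\sum g_{s,t}\ge1$.

By~\eqref{eq:deficit} and~\eqref{eq:mass}, the price of this cut at $\eps$ is at most
\[
20J+\frac{27J}{\eps\eta}+\frac{e^2|y^{\rm end}|}{\eta}.
\]
Substituting $\eta=\eps/12$ proves the lemma.
\end{proof}

\noindent
\textbf{Exponentially long survival:}
We finish with the standard exit-time argument of~\cite{FW}. We use the large deviation upper bound of Dupuis, Ellis and Weiss~\cite[Theorem~1.1]{DEW}. It applies to density-dependent processes with finitely many jump directions and bounded continuous rates, which may vanish. In our setting it has two parts. On a fixed time interval, the paths with $J\le c$ form a compact set. Moreover, for a compact set $\mc U$ of initial states and a closed set $\mc F$ in Skorokhod space,
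\begin{equation}\label{eq:ldp}
\limsup_{N\to\infty}\frac1N\log\sup_{w\in\mc U}\PP_w(\mc F)\le-\inf\{J(\phi):\phi\in\mc F,\ \phi(0)\in\mc U\}.
\end{equation}

If $\Gamma(\eps)=0$, then (iii) follows from the convergence to~\eqref{eq:ode}. Otherwise $\mu(A)\ge\eps$. Fix $c$ with $\eps^2\Gamma(\eps)/350<c<\eps^2\Gamma(\eps)/344$. By Lemma~\ref{lem:cut}, there is $\zeta>0$ such that every path from $\mc U$ to $\{|y|\le\zeta\}$ has action greater than $c$.

There is also $T_1$ such that every path staying in the compact set $\{|y|\ge\zeta\}\setminus\operatorname{int}\mc U$ throughout $[1,T_1]$ has action greater than $c$. If not, we could find paths in this set with durations tending to infinity and actions tending to zero. By compactness, a subsequence would converge to a solution of~\eqref{eq:ode} that stays in the set forever. This contradicts convergence to $(v,y^*)$.

Apply~\eqref{eq:ldp} to the topological closure of the set of curves on $[0,T_1]$ that reach $\{|y|\le\zeta\}$ or avoid $\operatorname{int}\mc U$ throughout $[1,T_1]$. Each continuous curve in it still has one of these two properties. So for large $N$, from any state in $\mc U$, the epidemic survives and lies in $\mc U$ at some time in $[1,T_1]$ with probability at least $1-e^{-Nc}$. By the strong Markov property, it dies before an integer time $k$ with probability at most $ke^{-Nc}$. Finally, the process started with everybody infected reaches $\mc U$ with probability tending to one. Taking $k=\lceil e^{N\eps^2\Gamma(\eps)/350}\rceil$ proves~(iii).
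\end{proof}

\begin{remark}[\bit{Sharpness}]\label{rem:sharp}
For one node with $\delta\le1$, we have $\Gamma(\lambda)=1$ for $0\le\lambda\le1-\delta$, and the exponent is $\log R+1/R-1$. This is asymptotic to $(1-\delta)^2/2$ near the threshold and to $\log R$ for large $R$. So the shift, the factor $\eps^2$ and the logarithm in~\eqref{eq:main} are all needed.
\end{remark}

\begin{remark}[\bit{A threshold for each scale}]
For $0<a<1$, let $\mu_a=\sup\{\lambda:\Gamma(\lambda)\ge a\}$, which is at most $\mu(A)$. Theorem~\ref{thm:main} gives
\[
\mu_a<0\ \Longrightarrow\ \Lambda^+\le2\log(e+R)\,a,\qquad\quad
\mu_a>0\ \Longrightarrow\ \Lambda^-\ge\mu_a^2\,a/350 .
\]
The sign of $\mu(A)$ decides whether an endemic equilibrium exists. The sign of $\mu_a$ decides, in the above sense, whether its lifetime exponent reaches the scale $a$.
\end{remark}

We now turn to the evaluation of $\Gamma$, for $n\ge2$. Let $\gamma$ be the spectral gap of the symmetric part of $Q$ in $L^2(v)$. For uniform $v$, this is the mobility intensity $\lambda_2$ of~\cite[Corollary~1]{AS}. Define
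\[
h(\lambda)=\max\Big\{\min_{i:\,y_i>0}y_i\ :\ y\ne0,\ \ 0\le y\le v,\ \ y\le e^{A-\lambda I}y\Big\},
\]
with $h(\lambda)=0$ if no vector is feasible. This is the highest level at which the linearized epidemic can sustain itself on some set of nodes without exceeding the available population. It is a network version of the cutoff that Brunet and Derrida~\cite{BD} introduced for fronts.

\begin{proposition}[\bit{Evaluating the minimum cut}]\label{prop:eval}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item For $\lambda\ge0$,
\[
\Gamma(\lambda)\ge\tfrac16\min\{v_{\min},\Gamma_0(\lambda)\}\qquad\text{and}\qquad
\Gamma(\lambda)\ge\frac{\Gamma_0(\lambda)}{17+11/\gamma}.
\]
\item For real $\lambda$ and $\eps>0$, with the convention $0\log(1/0)=0$,
\[
\Gamma_0(\lambda)\ge h(\lambda)\qquad\text{and}\qquad
\Gamma_0(\lambda+\eps)\le n^2h(\lambda)\Big(2+\frac1\eps\log\frac1{h(\lambda)}\Big).
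\]
\item Given $e^{A-\lambda I}$, the value $h(\lambda)$ is found by solving at most $n$ linear programs in $n$ variables.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Together with Theorem~\ref{thm:main}, it gives the computable bounds
\begin{equation}\label{eq:h}
\Lambda^-\ge\frac{\eps^2}{2100}\min\{v_{\min},h(\eps)\},\qquad
\Lambda^+\le2\log(e+R)\,n^2h(-\eps)\Big(2+\frac1\eps\log\frac1{h(-\eps)}\Big)
\end{equation}
for every $\eps\in(0,1]$.

\begin{corollary}[\bit{One-way rings}]\label{cor:ring}
Under Assumption~\ref{ass}, suppose that the only moves are $i\to i+1\pmod n$, at rate $\nu$. Suppose that $\nu$, all $\delta_i$ and all $\nu-r_i$ lie in $[\omega,1/\omega]$, for some $\omega\in(0,1)$. Put $a_i=\nu/(\nu-r_i)$ and assume $\prod_{i=1}^na_i\ge2$. Let $\Pi$ be the least product of the $a_i$ over an arc of the ring, the empty arc included. Then there are $c,C>0$, depending only on $\omega$, such that
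\begin{enumerate}
\item $c\,n^{-3}\,\Pi\le\Lambda^-\le\Lambda^+\le C\,\Pi$;
\item $\PP\big(\tau_N\le C(n+\log N)\big)\ge(1-1/N)\,e^{-CN\Pi}$ for every $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the lower bound, take $\eps=\omega/(2n)$ and $a_i'=\nu/(\nu-r_i+\eps)$. Then $a_i'\ge e^{-1/(2n)}a_i$, so $\prod_ia_i'\ge1$. With cyclic indices, put
\[
y_j=\frac1n\inf_{k\ge0}\ a'_{j-k+1}\cdots a'_j .
\]
The infimum is attained at some $k<n$, so $\Pi/(2n)\le y_j\le1/n=v_j$. Also $y_j\le a_j'y_{j-1}$, which says that $Ay\ge\eps y$. Therefore $e^{A-\eps I}y\ge y$ and $h(\eps)\ge\Pi/(2n)$. Now use~\eqref{eq:h}.

By Theorem~\ref{thm:main}, the remaining claims follow from a cut with $\mc C=\emptyset$, $T=O(n)$ and $G_0=O(\Pi)$. If $\Pi=1$, use the trivial cut. Otherwise fix a minimizing arc. Let $g_{s,t}$ indicate a complete passage through this arc that begins in $(s,s+1]$ and ends in $(t-1,t]$. Passages begin at rate $\nu/n$, and the mean of $\exp\int r_{X_u}du$ over one passage is $\Pi$. Since $r_i\le1$, these weights have total price at most $e^2T\nu\Pi/n$.

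Every trajectory with at least $2n$ jumps completes a passage. We therefore add to $g_{0,T}$ the indicator of fewer than $2n$ jumps. Its price is at most
\[
e^{-\omega T}\sum_{j<2n}\frac{(\nu T)^j}{j!}\le(2\nu/\omega)^{2n}e^{-\omega T/2}.
\]
For a suitable $T=O(n)$, this is at most $\omega^{2n}\le\Pi$.
\end{proof}

\section{Illustrations}\label{sec:examples}

\textbf{The direction of travel:}
Take a one-way ring with $n$ divisible by $4$ and $\nu=\beta_i=1$. Let $\delta_i=2$ on $n/4$ consecutive nodes and $\delta_i=1/2$ elsewhere. The growth rate $\mu=\mu(A)$ solves $(\mu+\frac12)^3(\mu+2)=1$, so $\mu>1/4$ for every $n$. The endemic equilibrium satisfies $p_{i-1}=p_i(\delta_i+p_i)$, and hence $\prod_i(\delta_i+p_i)=1$. It follows that
\[
2\sum_ip_i\ge\sum_i\log(1+p_i/\delta_i)=\frac n2\log2 .
\]
The deterministic prevalence therefore exceeds $17\%$. However, $\Pi=2^{-n/4}$. By Corollary~\ref{cor:ring}, we have $\Lambda^\pm=2^{-n/4+O(\log n)}$. If $N\to\infty$ and $N2^{-n/4}\to0$, the epidemic ends within time $O(n)$ with probability tending to one.

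Now let individuals move in each direction at rate $1/2$. This preserves the population distribution, the exit rates, the epidemic rates and $\lambda_2$. The vector $y=\frac1n(1/\sqrt2,1,1/\sqrt2)$, placed on three consecutive nodes with $\delta_i=1/2$, satisfies $Ay\ge y/5$. By~\eqref{eq:h}, $\Lambda^-\ge c/n$ for an absolute constant $c>0$. Thus the direction of travel alone changes the exponent by a factor exponential in $n$.

\medskip\noindent
\textbf{The need for closures:}
This example shows that $\Gamma$ cannot be replaced by $\Gamma_0$ in the lower bound. Let all edge rates be $1/4$ and all $\beta_i=1$. Join two nodes $a$ and $b$ by three routes:
\begin{enumerate}
\item a two-way path $\mc P_0$ with $l=2\lceil\sqrt k\rceil$ edges and $\delta_i=1/8$, which includes $a$ and $b$;
\item a one-way path $\mc P_1$ from $b$ to $a$ through $k$ further nodes with $\delta_i=7/8$;
\item a one-way path $\mc P_2$ from $a$ to $b$ through $k$ further nodes with $\delta_i=2$.
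\end{enumerate}
Then $n=2k+l+1$ and $v$ is uniform.

Consider the stationary walk that circles along $\mc P_1$ and $\mc P_0$ in one direction at rate $1/4$. On $[s,t]$, its law has density at most $2\exp(\frac14\int_s^t\mathbf 1\{X_u\in\mc P_0\}\,du)\le2W^{1/8}_{s,t}$ with respect to the law of $X$. Integrating $\sum g_{s,t}\ge1$ against it gives $\Gamma_0(1/8)\ge1/2$.

Next take $T=42k$, and close the midpoint of $\mc P_0$ throughout $[0,T]$. A step from $a$ or $b$ into the interior of $\mc P_0$ reaches the midpoint before returning with probability $2/l$. Hence $\pi\le(l+1)/n+T/(nl)$. Give weight one to each of the following events:
\begin{enumerate}
\item $X_k\in\mc P_0$, and $X_{T-k}\in\mc P_0$;
\item a passage through $\mc P_2$, as in the proof of Corollary~\ref{cor:ring};
\item a stay in $\mc P_2$ throughout $[s,s+k]$, for an integer $s$;
\item a stay in $\mc P_1$ throughout $[k,T-k]$.
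\end{enumerate}
A trajectory with no event of the first three kinds is in $\mc P_1$ at times $k$ and $T-k$. If it also avoids the closure, it cannot have left $\mc P_1$ in between. So this is a cut. The four kinds have prices $O(l/n)$, $O(5^{-k})$, $O(ke^{-k})$ and at most $e^{-5k}\sum_{j<k}(10k)^j/j!\le4^ke^{-5k/2}$, respectively.

Theorem~\ref{thm:main} now gives $\Lambda^+=O(n^{-1/2})$, although $\Gamma_0(1/8)\ge1/2$. A temporary gap in the traffic can thus end an epidemic far more cheaply than a count of transmission chains would suggest.

\section{Conclusions}\label{sec:conclusions}

For every irreducible Markovian mobility and all positive rates, we bounded the lifetime exponent of the SIS epidemic on both sides by a minimum cut that depends only on the mobility and the net growth rates. The constants are independent of the network. On directed networks, the growth rate and prevalence of the deterministic model can be of order one while the exponent is exponentially small.

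Our bounds do not give the exact exponent, and the lower bound is asymptotic in $N$ for each fixed network. It remains open how large $N$ must be for that bound to take effect, and whether $\Gamma$ can be approximated efficiently within a constant factor.

\appendix
\section{Proof of Proposition~\ref{prop:eval}: Evaluating the minimum cut}

\textbf{Statement (i):}
Given a cut, let $E_k$ be the event that $X$ meets $\mc C$ during $[k,k+1]$, and let $Z=\sum_{k<T}\mathbf 1_{E_k}$. Adding $\mathbf 1_{E_k}$ to $g_{k,k+1}$ makes the closure unnecessary. Since $W^\lambda_{k,k+1}\le e$,
\begin{equation}\label{eq:remove}
\Gamma_0(\lambda)\le G_\lambda+e\,\EE Z .
\end{equation}
Suppose $\pi\le v_{\min}/2$. From any node and time, the probability of meeting $\mc C$ from then on is at most $\pi/v_{\min}\le1/2$. Hence $\EE Z\le2\pi$. Every cut therefore has price at least $\min\{v_{\min}/2,\Gamma_0(\lambda)/(2e)\}$, which gives the first bound.

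The semigroup $e^{tQ}$ contracts mean-zero functions in $L^2(v)$ by the factor $e^{-\gamma t}$. So for $l>k$,
\[
\operatorname{Cov}(\mathbf 1_{E_k},\mathbf 1_{E_l})\le e^{-\gamma(l-k-1)}\sqrt{\PP(E_k)\PP(E_l)} .
\]
Summing gives $\operatorname{Var}Z\le(3+2/\gamma)\EE Z$. By the Cauchy--Schwarz inequality, $(\EE Z)^2\le\pi\,\EE Z^2$. If $\pi\le1/2$, these bounds yield $\EE Z\le2\pi(3+2/\gamma)$, and the second bound follows from~\eqref{eq:remove}. If $\pi>1/2$, the price already exceeds $\Gamma_0(\lambda)/2$.

\medskip\noindent
\textbf{Statement (ii):}
Write $M=e^{A-\lambda I}$. For the lower bound, assume $h(\lambda)>0$ and let $y$ attain it, with support $S$. We sample a trajectory backward in unit steps. Given the endpoint $j\in S$, the preceding unit segment has law
\[
\frac1{(My)_j}\sum_iy_i\,\EE\big[W^\lambda_{0,1};\ X_{[0,1]}\in\cdot\,,\ X_1=j\ \big|\ X_0=i\big].
\]
Its starting point lies in $S$. Begin at time $T$ from any node of $S$. Since $My\ge y$, the law of the resulting trajectory on $[s,t]$ has density at most
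\[
\frac{y_{X_s}}{v_{X_s}\,y_{X_t}}\,W^\lambda_{s,t}\,\mathbf 1\{X_t\in S\}\le\frac{W^\lambda_{s,t}}{h(\lambda)}
\]
with respect to the law of $X$. Integrating $\sum g_{s,t}\ge1$ shows that $G_\lambda\ge h(\lambda)$ for every cut with empty closure.

For the upper bound, fix $a\in(h(\lambda),1)$. Start from $\hat y(0)=v$. Let $y(t)$ be $\hat y(t)$ with all entries below $a$ replaced by zero, and put
\[
\hat y(t+1)=\min\{v,\,e^{-\eps}My(t)\}.
\]
The sequence $y(t)$ is non-increasing. If $y(t)\ne0$, it is not feasible in the definition of $h(\lambda)$, because its positive entries are at least $a$. So some positive entry decreases by at least the factor $e^{-\eps}$ in the next step. This can happen at most $1+\eps^{-1}\log(1/a)$ times to each entry. Hence $y(T)=0$ for some $1\le T\le n(1+\eps^{-1}\log(1/a))$.

Call a time $t$ \emph{full} if $\hat y_{X_t}(t)=v_{X_t}$, and \emph{dead} if $y_{X_t}(t)=0$. Let $I_{s,t}$ indicate that $s$ is full, no integer in $(s,t]$ is full, and no integer in $[s,t)$ is dead. Induction on $t$ gives
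\[
\sum_{s\le t}\EE\big[I_{s,t}W^{\lambda+\eps}_{s,t};\ X_t=j\big]=\hat y_j(t).
\]
Set $g_{s,t}=I_{s,t}\mathbf 1\{t\text{ is dead}\}$. Time $0$ is full and time $T$ is dead. So $g_{s,t}=1$ when $t$ is the first dead time and $s$ is the last full time not after $t$. These weights form a cut, and its price at $\lambda+\eps$ is at most $(T+1)na$. Let $a\downarrow h(\lambda)$.

\medskip\noindent
\textbf{Statement (iii):}
The vectors supported in a set $S$ that satisfy $0\le y\le v$ and $y\le My$ form a compact set that is closed under entrywise maxima. It has a greatest element $y^S$, which is found by maximizing $|y|$.

We use the familiar smallest-entry peeling procedure. Start with all nodes. Compute $y^S$, record its smallest positive entry, and replace $S$ by the support of $y^S$ with a node of smallest entry removed. Stop when $S=\emptyset$ or $y^S=0$. Every recorded value is at most $h(\lambda)$. Let $y$ be any nonzero feasible vector, and consider the first step at which a node $i$ of its support is removed. At that step $y^S\ge y$, so the recorded value $y^S_i$ is at least the smallest positive entry of $y$. The largest recorded value therefore equals $h(\lambda)$. \qed

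\end{document}
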